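\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\ii}[1]{\operatorname{I}\{#1\}}
\newcommand{\dd}{\,{\mathrm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\vp}{\varepsilon}
\newcommand{\bPhi}{\overline\Phi}

\begin{document}

\title{Exact lower bounds on large deviation probabilities\\
for sums of independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
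\maketitle

\begin{abstract}
Let $S$ be a sum of independent zero-mean random variables with $\E S^2=1$,
and let $h>0$ be small enough. If the summands are bounded by $h$ in absolute
value, then $\P(S>x)$ is shown to be no less than the interpolated tail of a
reflected Poisson law with step $h$, without any extra factor. This holds for
$x$ from just above $2$ to just below $1/h$, where the probability may vanish.
The bound is exact at every point of the Poisson lattice in this range. The
same bound is obtained for unbounded summands, given their second and third
moments. In particular, it holds if $h$ is $(1+\sqrt2)/2$ times the Lyapunov
ratio. This constant and the threshold $2$ are the best possible.
\end{abstract}

\section{Introduction}\label{intro}

Let $S$ be a sum of independent zero-mean random variables (r.v.'s) with a
given variance. How small can the large deviation probability $\P(S>x)$ be?
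The question goes back to Kolmogorov's converse exponential inequality
\cite{kolm}.

The usual approach is to apply Cram\'er's tilt transform, after cutting off
the right tails of the summands if necessary. One then has to bound
exponential moments from below. Pinelis \cite{pin-win} found exact lower bounds
on such moments for Winsorized and truncated r.v.'s. In the Winsorized case he
also found the exact bound over all positive values of the tilt parameter.
However, exactness is lost on the way from exponential moments to
probabilities, because the tilted sum is replaced by a normal r.v.

This loss turns out to be avoidable. Let $\Pi_\la$ denote a Poisson r.v.\ with
mean $\la$. Suppose that the summands take values in $[-1,1]$ and that
$\E S^2=\la$. We show that, for each $\vp>0$ and all large enough $\la$,
\begin{equation}\label{eq:intro}
 \P(S>\la-k)\ge\P(\Pi_\la<k)
\end{equation}
for all integers $k$ with $1\le k\le\la-(2+\vp)\sqrt\la$. The right-hand side
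is the infimum of the left-hand side over all such sums. So, beyond $2+\vp$
standard deviations, the lightest possible tail at these points is that of
$\la-\Pi_\la$. Within two standard deviations this is no longer so.

Boundedness can be replaced by a condition on third moments, with no
preliminary truncation. In terms of the Lyapunov ratio $L$ alone, we obtain
for small $L$ a bound for the standardized sum that reaches to within $O(L)$
of the point $x=2(\sqrt2-1)/L$, at which the probability can be zero.

\section{Results}\label{results}

In this section $X_1,\dots,X_n$ are independent zero-mean r.v.'s, and
\begin{equation*}
 S:=\sum X_i,\quad \si_i^2:=\E X_i^2,\quad \sum\si_i^2=1,\quad
 L:=\sum\E|X_i|^3,\quad L_0:=\sum\si_i^3 .
\end{equation*}
As in \cite{pin-win}, $X_{a,b}$ denotes a zero-mean r.v.\ with values in
$\{-a,b\}$. The standard normal density and tail function are denoted by
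$\varphi$ and $\bPhi$.

Fix any $\vp\in(0,1)$. The words ``$h$ is small enough'' mean that
$0<h<h_\vp$, where $h_\vp$ depends only on $\vp$. The letters $c$ and $C$ stand
for positive constants that depend only on $\vp$ and may change from one
occurrence to the next.

\subsection{Bounded summands}\label{bounded}

For $h>0$ and real $x<1/h$, let
\begin{equation}\label{eq:Q}
 \la:=\frac1{h^2},\qquad k:=\frac{1-xh}{h^2},\qquad
 Q(x,h):=\frac1{\Gamma(k)}\int_\la^\infty s^{k-1}e^{-s}\dd s .
\end{equation}
For real $a$ and $t$, let
\begin{equation}\label{eq:F}
 F(a,t):=\int_0^t(t-s)e^{-as}\dd s,\quad\text{so that}\quad
 a^2F(a,t)=e^{-at}-1+at .
\end{equation}
Thus, $F(h,\cdot)$ is the cumulant generating function of the standardized
reflected Poisson r.v.\ $h(\la-\Pi_\la)$. The function $Q$ interpolates the
tail of this r.v.

\begin{proposition}\label{prop:Q}\
\begin{enumerate}[(I)]
\item If $k$ is an integer, then
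$Q(x,h)=\P(\Pi_\la<k)=\P\big(h(\la-\Pi_\la)>x\big)$.
\item For all $x<1/h$,
\begin{equation*}
 Q(x,h)=\int_{-\infty}^0e^{tx-F(h,t)}\dd t\Big/
 \int_{-\infty}^\infty e^{tx-F(h,t)}\dd t .
\end{equation*}
\end{enumerate}
\end{proposition}

All proofs are given in Section~\ref{proofs}.

\begin{theorem}\label{th:bounded}
Suppose that $h$ is small enough, $|X_i|\le h$ for all $i$, and
$2+\vp\le x\le1/h-\vp h$. Then
\begin{equation}\label{eq:main}
 \P(S>x)\ge Q(x,h).
\end{equation}
If, moreover, $k$ is an integer, then $Q(x,h)$ is the infimum of $\P(S>x)$
over all $n$ and all such $X_1,\dots,X_n$.
\end{theorem}

Inequality \eqref{eq:intro} follows by rescaling. The upper restriction on $x$
means that $k\ge\vp$, and so it excludes no positive integer $k$. For
$x\ge1/h$ the infimum is $0$. Since $xh<1$, the smallness of $h$ is automatic
when $x\ge1/h_\vp$.

The next proposition compares the bound with the normal tail.

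\begin{proposition}\label{prop:asymp}\
\begin{enumerate}[(I)]
\item If $h\downarrow0$ and $x$ stays bounded, then
\begin{equation*}
 Q(x,h)=\bPhi(x)-\tfrac16(x^2+2)\varphi(x)\,h+o(h).
\end{equation*}
\item If $x\to\infty$ and $k\to\infty$, then
\begin{equation*}
 Q(x,h)\sim\frac{\sqrt{1-xh}}{x\sqrt{2\pi}}\,
 \exp\Big\{-\frac{xh+(1-xh)\ln(1-xh)}{h^2}\Big\}.
\end{equation*}
\end{enumerate}
\end{proposition}

\subsection{Summands with finite third moments}\label{third}

Let $\ka_*:=(1+\sqrt2)/2=1.207\dots$.

\begin{theorem}\label{th:third}
Suppose that $h$ is small enough and $x\le1/h-\vp h$. Then \eqref{eq:main}
holds in each of the following two cases:
\begin{enumerate}[(I)]
\item $L+L_0\le h$ and $x\ge1+\vp$;
\item $\ka_*L\le h$ and $x\ge2+\vp$.
\end{enumerate}
\end{theorem}

For identically distributed summands, $L_0=1/\sqrt n$. Combinations such as
$L+L_0$ are familiar from Berry--Esseen bounds; see e.g.\ \cite{shev}. For
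infinitely divisible laws the term $L_0$ disappears, and the bound is attained.

\begin{corollary}\label{cor:id}
Let $h$ be small enough and $1+\vp\le x\le1/h-\vp h$. Let $Y$ be an infinitely
divisible r.v.\ with mean $0$, variance $1$, and L\'evy measure $\nu$ such that
$\int|u|^3\,\nu(\mathrm du)\le h$. Then $\P(Y>x)\ge Q(x,h)$. If $k$ is an
integer, equality holds for $Y=h(\la-\Pi_\la)$.
\end{corollary}

Let $p_1(x,h)$ and $p_2(x,h)$ denote the infima of $\P(S>x)$, over all $n$ and
all $X_i$'s, under the conditions $\max_i|X_i|\le h$ and $L+L_0\le h$,
respectively.

\begin{proposition}\label{prop:opt}\
\begin{enumerate}[(I)]
\item If $x$ and $h$ are as in Theorem~\ref{th:third}(I) and $k$ is an
integer, then $p_2(x,h+)=Q(x,h)$.
\item Let $x$ and $h$ be as in Theorem~\ref{th:bounded} for $j=1$, and as in
Theorem~\ref{th:third}(I) for $j=2$. If $xh\le\frac12$, then, whether or not
$k$ is an integer,
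\begin{equation*}
 1\le p_j(x,h)/Q(x,h)\le1+C(xh)^3 .
\end{equation*}
\item None of the thresholds $2$, $1$, $2$ for $x$ in
Theorems~\ref{th:bounded} and \ref{th:third} can be lowered if the theorems
are to hold for every $\vp$.
\item The constant $\ka_*$ in Theorem~\ref{th:third}(II) cannot be decreased.
\end{enumerate}
\end{proposition}

\subsection{Discussion and comparison}\label{discussion}

The normalization $\E S^2=1$ is only a matter of scale. If the right tails of
the summands are too heavy for Theorem~\ref{th:third} to be useful, one can
apply it to the centered and rescaled Winsorized r.v.'s $\min(X_i,y)$, since
$S\ge\sum\min(X_i,y)$.

Lower bounds on $\P(S>x)$ were obtained, among others, by Kolmogorov
\cite{kolm}, Feller \cite{feller}, Arkhangel'skii \cite{arkh}, and Nagaev
\cite{nagaev}; see \cite{fgl,zz} for later work. Nagaev's bound has the form
\begin{equation*}
 \bPhi(x)\,e^{-c_1x^3L}\big(1-c_2(1+x)L\big),
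\end{equation*}
for $x$ up to a small multiple of $1/L$. Fan, Grama and Liu \cite{fgl} obtained
two-sided bounds, with a remainder term, in terms of the Cram\'er transform of
$S$ itself. For binomial laws there are the very accurate inequalities of
\cite{zs}. For fixed $x$ and $L\to0$, the largest error of the normal
approximation was studied, to the first order in $L$, by Chistyakov
\cite{chist}. Exact lower bounds at thresholds below the mean, given one-sided
bounds on the summands, were recently obtained in connection with Feige's
conjecture \cite{feige}. We are not aware of an earlier result that gives the
exact infimum of a large deviation probability over any of the classes
considered here.

The corresponding upper bounds involve $\Pi_\la-\la$ in place of
$\la-\Pi_\la$. Bennett's inequality \cite{bennett} compares exponential moments
with Poisson ones. Bentkus \cite{bentkus} compared the tails, at the cost of
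the factor $e^2/2$. Theorem~\ref{th:bounded} may be viewed as a converse, with
the factor $1$.

Two limitations should be noted. First, we do not give a numerical value of
$h_\vp$, whereas the constants in \cite{nagaev,fgl} are explicit. Second, when
only $L$ is given, we find the best constant in a bound of the form
\eqref{eq:main}, but not the infimum of $\P(S>x)$ for each $x$.

The proofs combine three tools. The first is a set of lower bounds on
exponential moments that hold for all positive values of the tilt parameter.
As in \cite{pin-win}, they come from a polynomial minorant tangent at two
points; cf.\ also \cite{ms}. The second is an integration over the tilt
parameter, which replaces the normal approximation of the tilted sum. It
extends the classical gamma and beta integrals for Poisson and binomial tails,
and it loses nothing in the Poisson case.

To use that integration, one needs to know that $\P(S>x\,|\,X_i=u)$ does not
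increase too fast in $u$. This may fail for a general sum. The third tool is
therefore to pass to an extremal sum, for which this conditional probability is
given by a smooth function on the support of $X_i$. Such variational arguments
go back to Hoeffding \cite{hoeff}. An extremal distribution is also the
starting point of the recent work of He and Cheng \cite{hc} on the
Berry--Esseen constant.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition~\ref{prop:Q}]
Part (I) is the usual relation between the Poisson and gamma distributions. For
part (II), note that $tx-F(h,t)=\la-kht-\la e^{-ht}$, and substitute
$s=\la e^{-ht}$.
\end{proof}

From now on we drop the normalization of the variance. A \emph{system} consists
of independent zero-mean r.v.'s $X_1,\dots,X_n$ with $v:=\sum\si_i^2>0$, a real
number $x$, and a number $w>0$. With $h:=w/v$, it must satisfy the condition of
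one of the following cases, which is fixed throughout:
\begin{enumerate}[(A)]
\item each $X_i$ is no less than $-h$ and takes values in a closed interval of
length $2h$;
\item $\sum(\ka\,\E|X_i|^3+\theta\si_i^3)\le w$ with $(\ka,\theta)=(1,1)$;
\item the same inequality with $(\ka,\theta)=(\ka_*,0)$.
\end{enumerate}
Let $x_*:=1$ in case (B) and $x_*:=2$ otherwise. Summands equal to $0$ almost
surely (a.s.) are ignored. Put
\begin{equation*}
 p:=\P(S>x),\quad z:=\frac x{\sqrt v},\quad \eta:=\frac h{\sqrt v},\quad
 \la:=\frac v{h^2},\quad k:=\la-\frac xh,\quad Q:=Q(z,\eta),
\end{equation*}
with $Q:=0$ if $k\le0$. These quantities are invariant under rescaling. We
regard $Q$ as a function of $(x,v,w)$ and denote partial derivatives by
subscripts.

For $k>0$, let $T$ be a r.v.\ with density $\psi e^{tx-vF(h,t)}$, where $\psi$
is the normalizing constant. Then $Q=\P(T<0)$. Also, $hT$ is distributed as
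$\ln(\la/\ga_k)$, where $\ga_k$ is a gamma r.v.\ with shape $k$ and scale $1$.
Write $\langle f\rangle$ for the covariance of $f(T)$ and $\ii{T>0}$.
Differentiation gives
\begin{equation}\label{eq:derivs}
 Q_x=-\langle t\rangle,\qquad
 Q_v=\langle F(h,t)-hF_a(h,t)\rangle,\qquad
 Q_w=\langle F_a(h,t)\rangle .
\end{equation}

The proofs of the theorems rest on five lemmas.

\begin{lemma}\label{lem:Q}\
\begin{enumerate}[(I)]
\item Let $h=1$, so that $v=w=\la$. Put $\tau:=x/\la$ and $M:=1+\ln(\la/k)$.
If $z\ge1$, $x\ge2$, and $k\ge\vp/2$, then $Q_x<0$ and
\begin{gather}
 Q\le\psi/x,\qquad \P(T\le\tau/2)\le4/z^2,\qquad \E T^4\le C(M\tau)^4,
 \label{eq:T}\\
 c\tau^2\max(\tau Q,-Q_x)\le-Q_w\le C(M\tau)^3Q. \label{eq:Qw}
\end{gather}
Also, $M\le2$ if $\tau\le\frac12$, and $M\le C\ln z$ if $z\ge3$.
\item Let $v=1$ and $h\to0$, with $x$ bounded. Then $\E e^{3|T|}=O(1)$ and
$Q=\bPhi(x)+o(1)$. For $j=1,2,3,4$ the ratios
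$\langle t^j\rangle/\varphi(x)$ equal $1$, $x$, $x^2+2$, $x^3+5x$, up to
$o(1)$. Moreover,
\begin{equation}\label{eq:limits}
 (-Q_x,\,Q_v,\,-Q_w)=\varphi(x)\big(1,\tfrac x2,\tfrac{x^2+2}6\big)+o(1).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(I)\quad Here $0<\tau<1$, $k=\la(1-\tau)$, and $z^2=\la\tau^2=x\tau$. Since
$F(1,-s)$ is nonnegative and increasing in $s\ge0$, we have $Q\le\psi/x$ and
$\P(T<-s)\le Qe^{-xs}$. By Chebyshev's inequality,
\begin{equation*}
 \P(T\le\tau/2)\le\P(\ga_k\ge k+x/2)\le4k/x^2\le4/z^2 .
\end{equation*}
The cumulants of $\ln\ga_k$ are the polygamma functions of $k$. Hence
$\E\ln^4(k/\ga_k)\le C/k^2$ and $(\E T^4)^{1/4}\le\ln(\la/k)+C/\sqrt k$. If
$\tau\le\frac12$, this is at most $C\tau$, and $M\le2$. If $\tau>\frac12$, it
is at most $CM\tau$, and $M\le1+\ln(8z^2/\vp)$.

Next, $\langle f\rangle=\int f'(s)\Omega(s)\dd s$, where $\Omega(s)$ equals
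$Q\,\P(T>s)$ for $s>0$ and $(1-Q)\P(T<s)$ for $s<0$. By Jensen's inequality,
$\E T_+\ge\ln(\la/k)\ge\tau\ge1/x$. So,
$0<-Q_x\le Q(\E T_++1/x)\le2Q\,\E T_+$. Further,
\begin{equation*}
 -Q_w=\int\big(1-(1+s)e^{-s}\big)\Omega(s)\dd s .
\end{equation*}
The factor in front of $\Omega$ lies between $0$ and
$\frac12s^2\max(1,e^{-s})$, and it is at least $c\tau^2$ for $s\ge\tau/2$.
Therefore
\begin{equation*}
 c\tau^2Q\,\E(T-\tau/2)_+\le-Q_w\le Q\big(\E T_+^3+(x-1)^{-3}\big).
\end{equation*}
Since $\E(T-\tau/2)_+\ge\frac12\E T_+$, we obtain \eqref{eq:Qw}.

(II)\quad We may assume that $x$ converges. The concave functions $tx-F(h,t)$
approach $tx-t^2/2$ locally uniformly. So, for each fixed $r$ they are
eventually bounded by a constant minus $r|t|$. By dominated convergence, all
the expectations in question tend to their values for a normal $T$ with mean
$x$ and variance $1$. A direct calculation and \eqref{eq:derivs} now give the
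stated limits.
\end{proof}

Let $X_i'$ be an independent copy of $X_i$, and let
$\Theta_i(u):=\E(u-X_i')_+^2$. The function $\Theta_i$ is nondecreasing, and
\begin{equation}\label{eq:Theta}
 \E\Theta_i(X_i)=\si_i^2,\qquad \E X_i\Theta_i(X_i)\ge0,\qquad
 \Theta_i(u)\le u_+^2+\si_i^2 .
\end{equation}
We measure the distance from the Poisson case by
\begin{equation*}
 D_0:=\sum\E X_i\Theta_i(X_i),\quad D_1:=w+\sum\E X_i^3,\quad
 D_2:=\sum\E X_i^2(X_i+h)^2 .
\end{equation*}
Define $a_i,b_i>0$ by $a_ib_i=\si_i^2$ and $b_i-a_i=\E X_i^3/\si_i^2$. Then
$X_{a_i,b_i}$ and $X_i$ have the same first three moments.

In Lemmas~\ref{lem:moments}--\ref{lem:tilt} we assume that $|X_i|\le H$ for all
$i$, where $H\ge h$. In their proofs the index $i$ is often omitted. Subtracting
from a smooth function $f$ the cubic polynomial tangent to it at $-a$ and $b$,
we get
\begin{equation}\label{eq:hermite}
 \E f(X)-\E f(X_{a,b})=\E\,(X+a)^2(X-b)^2f[-a,-a,b,b,X],
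\end{equation}
where the brackets denote a divided difference.

\begin{lemma}\label{lem:moments}
The points $-a_i$ and $b_i$ lie in the convex hull of the support of $X_i$.
Moreover,
\begin{gather}
 \sum\si_i^2a_i\le w,\qquad
 D_1=\sum\si_i^2b_i+\Big(w-\sum\si_i^2a_i\Big)>0, \label{eq:D1}\\
 \sum\big(\E(X_i)_+^4+\si_i^4\big)\le2HD_1,\qquad
 D_0\le\tfrac16(x_*^2+2)D_1\le D_1 . \label{eq:D0}
\end{gather}
\end{lemma}

\begin{proof}
If $X\ge-A$, then $0\le\E(X+A)(X-b)^2=(A-a)b(a+b)$, so that $a\le A$. The
point $b$ is treated in the same way. This also proves \eqref{eq:D1} in case
(A).

The function $|u|^3$ has a convex second derivative, and so it majorizes its
tangent cubic. Thus $\E|X|^3\ge\E|X_{a,b}|^3=\si^2\frac{a^2+b^2}{a+b}$; cf.\
\cite{ms}. In cases (B) and (C), \eqref{eq:D1} now follows from
\begin{equation}\label{eq:ab}
 a+b\le\frac{a^2+b^2}{a+b}+\sqrt{ab}\qquad\text{and}\qquad
 a\le\ka_*\frac{a^2+b^2}{a+b}.
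\end{equation}

Next, $\sum\E(X_i)_+^3\le D_1$. In case (A) this holds because
$X_+^3\le X^2(h+X)$, and in the other cases because $X_+^3\le|X|^3+X^3$. Since
also $\si^4\le H\si^2b$, we get the first inequality in \eqref{eq:D0}.

By symmetry, $\E(X-X')_+^2(X+X')=\E X^3$. Hence
\begin{equation}\label{eq:sym}
 \E X\Theta(X)-\E X^3=-\E(X-X')_+^2X'
 =\tfrac14\E|X-X'|^3-\tfrac12\E X^3 .
\end{equation}
In case (A) the middle expression is at most $h\si^2$, so that $D_0\le D_1$. In
case (B) we have $D_0\le D_1/2$, because
\begin{equation*}
 \E|X-X'|^3\le\E(X-X')^2(|X|+|X'|)\le2(\E|X|^3+\si^3).
\end{equation*}
In case (C), note that $\E|X-X'|^3$ is a positive multiple of
$\int_0^\infty(|\E e^{\mathrm isX}|^2-1+\si^2s^2)s^{-4}\dd s$. So, the
right-hand side of \eqref{eq:sym} is a convex function of the zero-mean law of
$X$. For $X_{a,b}$ it equals $a^2b$, which is at most $\ka_*\E|X_{a,b}|^3$ by
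\eqref{eq:ab}. Every zero-mean law is a mixture of zero-mean laws on at most
two points; see e.g.\ \cite{disintegr}. Thus the expression in \eqref{eq:sym}
is at most $\ka_*\E|X|^3$, and $D_0\le D_1$.
\end{proof}

Let $Z_i:=Z_i(t):=\E e^{tX_i}\ge1$, and
\begin{equation*}
 \de(t):=\sum\ln Z_i-vF(h,t),\qquad
 V(t):=\sum\E\,\Theta_i(X_i)\big(e^{tX_i}/Z_i-1\big).
\end{equation*}

\begin{lemma}\label{lem:exp}\
\begin{enumerate}[(I)]
\item $\de(t)\ge0$ for $t\ge0$, and $\de(t)\ge c(D_1H^{-3}+D_2H^{-4})$ for
$t\ge1/H$.
\item $0\le V(t)\le D_1t(1+tH)^3+4H^2\de(t)$ for $t\ge0$.
\item If $H\le\frac14$, then for all real $t$
\begin{equation*}
 \big|\de(t)-\tfrac16D_1t^3-\tfrac1{24}D_2t^4\big|+|V(t)-D_0t|
 \le CH(D_1+D_2)e^{|t|}.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
(I)\quad Let $t>0$. The function $F(\cdot,t)$ is convex and decreasing. Let
$\ell$ be its tangent line at $h$. With $Z_*:=\E e^{tX_{a,b}}$, put
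\begin{equation}\label{eq:three}
 \de_i:=\ln Z-\si^2\ell(a)
 =\ln\frac Z{Z_*}+\big(\ln Z_*-\si^2F(a,t)\big)+\si^2\big(F(a,t)-\ell(a)\big).
\end{equation}
Then
\begin{equation}\label{eq:desum}
 \de(t)=\sum\de_i+|F_a(h,t)|\Big(w-\sum\si_i^2a_i\Big).
\end{equation}
Let $R:=\E(X+a)^2(X-b)^2\le16H^4$. We claim that the three terms in
\eqref{eq:three} are nonnegative, and that for $t\ge1/H$ they are at least
\begin{equation*}
 cRH^{-4},\qquad c\si^2bH^{-3},\qquad c\si^2(a-h)^2H^{-4},
\end{equation*}
respectively.

For the first term, use \eqref{eq:hermite} with $f(u)=e^{tu}$. The divided
difference increases in each node. Keep one node at $b$ and lower the other
four to $b-2H$. This gives
\begin{equation*}
 Z-Z_*\ge Re^{tb}\int_0^t\tfrac16s^3e^{-2Hs}\dd s ,
\end{equation*}
and it remains to note that $Z_*\le e^{tb}$.

For the second term, let $g(t):=(\ln Z_*)'/(ab)\ge0$. The variance of the
tilted two-point law is $(b-abg)(a+abg)$, so that $g'=(1-ag)(1+bg)$. Hence
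\begin{equation*}
 g(s)=g_0\Big(s+b\int_0^sg\Big),\quad\text{where}\quad
 g_0(s):=\frac{1-e^{-as}}a=F_t(a,s).
\end{equation*}
So, $g\ge g_0$, and then $g(s)\ge g_0(s+bF(a,s))\ge g_0(s)+cbs^2$ for
$0\le s\le1/H$. Now integrate over $[0,t]$.

For the third term, \eqref{eq:F} shows that $F_{aa}(\cdot,t)\ge cH^{-4}$ on
$[0,H]$ when $t\ge1/H$. This proves the claim.

Similarly, $|F_a(h,t)|\ge cH^{-3}$ for $t\ge1/H$. Finally, by
\eqref{eq:hermite},
\begin{equation*}
 \E X^2(X+h)^2=R+\si^2(a-h)^2+\si^2b(b-a+2h)\le R+\si^2(a-h)^2+3H\si^2b .
\end{equation*}
Part (I) now follows from \eqref{eq:desum} and \eqref{eq:D1}.

(II)\quad We have $V(t)\ge0$ because each $\Theta_i$ is nondecreasing. Let
$e_4(y):=\sum_{j\ge4}y^j/j!$. For $u>0$, convexity gives
$\ell(-u)\le t^2/2+ut^3/6$. Therefore
$u^2\big(F(-u,t)-\ell(-u)\big)\ge e_4(tu_+)$ for all real $u$. Also,
$\E X^2F(-X,t)=Z-1$ and $\E X^2\ell(-X)=\si^2\ell(a-b)\ge\si^2\ell(a)$. Hence
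\begin{equation*}
 \E e_4(tX_+)\le Z-1-\ln Z+\de_i .
\end{equation*}
Now $(Z-1-\ln Z)/Z\le\min(1,\frac12\ln^2Z)$ and
$0\le\ln Z\le\de_i+\si^2t^2/2$. It follows that
\begin{equation*}
 \E e_4(tX_+)/Z\le2\de_i+\si^4t^4/4 .
\end{equation*}
For $|u|\le H$ we have $e^{tu}-1\le tu+\frac12t^2u^2(1+tH)+e_4(tu_+)$. The
$i$th term of $V(t)$ is at most $\E\,\Theta(X)(e^{tX}-1)/Z$. By
\eqref{eq:Theta}, it is thus at most
\begin{equation*}
 t\,\E X\Theta(X)+\tfrac12t^2(1+tH)(\E X_+^4+\si^4)
 +2H^2(2\de_i+\si^4t^4/4).
\end{equation*}
Sum over $i$, and use \eqref{eq:D0} and \eqref{eq:desum}.

(III)\quad Expand $F(-X,t)$ about $h$ to the second order in its first
argument. This gives
\begin{equation*}
 \sum(Z_i-1)=vF(h,t)-F_a(h,t)D_1+\tfrac12\sum\E X_i^2(X_i+h)^2F_{aa}(\xi_i,t),
\end{equation*}
where $|\xi_i|\le H$. By \eqref{eq:F}, the quantities $-F_a(h,t)$ and
$\frac12F_{aa}(\xi_i,t)$ differ from $t^3/6$ and $t^4/24$ by at most
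$CHe^{|t|}$. Next,
\begin{equation*}
 0\le Z-1\le\tfrac12\si^2t^2e^{H|t|},\qquad
 0\le Z-1-\ln Z\le\tfrac12(Z-1)^2 .
\end{equation*}
The $i$th term of $V(t)$ differs from $t\,\E X\Theta(X)$ by at most
\begin{equation*}
 |t|(Z-1)\,\E X\Theta(X)+t^2e^{H|t|}(\E X_+^4+\si^4).
\end{equation*}
It remains to use \eqref{eq:D0}.
\end{proof}

The next lemma passes from exponential moments to probabilities. Let
\begin{equation*}
 G_i(u):=\P(S-X_i+u>x),\qquad m:=\E S\ii{S>x}=\sum\E X_iG_i(X_i).
\end{equation*}

\begin{lemma}\label{lem:tilt}
Let $x>0$ and $k>0$. Suppose that, for each $i$, $G_i(X_i)=f_i(X_i)$ a.s.,
where $f_i$ is differentiable and $f_i'\le K$ on $[-H,H]$. Then
\begin{align}
 \psi\,(1-p)&\le\E\,e^{-\de(T)}\big(m+KV(T)\big)\ii{T>0},\label{eq:up}\\
 \psi\,p&\ge\E\,e^{-\de(T)}\big(m+KV(T)\big)_+\ii{T<0}.\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
Let $p(t):=\E e^{tS}\ii{S>x}/\E e^{tS}$ be the tilted probability. Then
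$p(0)=p$ and $p(-\infty)=0$. By Lemma~\ref{lem:moments} and the
Cauchy--Schwarz inequality,
\begin{equation*}
 \operatorname{ess\,sup}S\ge\sum b_i=\sum\si_i^2/a_i\ge v^2/w>x ,
\end{equation*}
so that $p(\infty)=1$. Put $U_i:=x-(S-X_i)$. Differentiation gives
$p'(t)=e^{tx}\sum m_i(t)/\E e^{tS}$, where
\begin{align*}
 m_i(t)&:=Z_i^{-1}\E(X_i-X_i')e^{t(X_i+X_i'-U_i)}\ii{U_i<X_i}\\
 &\phantom:=Z_i^{-1}\E(X_i-X_i')e^{t(X_i+X_i'-U_i)}\ii{X_i'\le U_i<X_i}\ge0 .
\end{align*}
The second equality holds because the event $\{U_i<\min(X_i,X_i')\}$
contributes nothing, by antisymmetry. Note that $\sum m_i(0)=m$ and
$G_i(u)=\P(U_i<u)$.

Let $t\ge0$. Then $e^{t(X_i'-U_i)}\le1$ in the last expectation. Hence
\begin{equation*}
 m_i(t)\le\E\,\Xi_i(X_i)e^{tX_i}/Z_i,\quad\text{where}\quad
 \Xi_i(u):=\E(u-X_i')_+\big(f_i(u)-f_i(X_i')\big),
\end{equation*}
with equality at $t=0$. The function $Ku-f_i(u)$ is nondecreasing on $[-H,H]$,
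and therefore so is $K\Theta_i-\Xi_i$. Thus
$\E(K\Theta_i-\Xi_i)(X_i)\,(e^{tX_i}/Z_i-1)\ge0$. We conclude that
$\sum m_i(t)\le m+KV(t)$.

For $t\le0$ both steps are reversed, and $\sum m_i(t)\ge m+KV(t)$. Now
integrate $p'$ over $(0,\infty)$ and over $(-\infty,0)$.
\end{proof}

The functions $f_i$ will come from an extremal system. Let $r_i(u):=hu^2$ in
case (A). In cases (B) and (C), let
\begin{equation*}
 r_i(u):=\ka\big(|u|^3-3u\,\E X_i|X_i|\big)+\tfrac32\theta\si_iu^2 .
\end{equation*}

\begin{lemma}\label{lem:extr}
Let $\Psi\ge0$ be a continuous function of $(z,\eta)\in\R\times(0,\infty)$.
Suppose that it is continuously differentiable where it is positive, and that
it vanishes whenever $\eta$ exceeds some constant. If $p<\Psi$ for some system,
then there is a system with bounded summands and $p<\Psi$ that has the
following properties. With
\begin{equation*}
 q_i(u):=-\Psi_x\,u+\Psi_v\,u^2+\Psi_w\,r_i(u),
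\end{equation*}
there are numbers $\al_i\ge0$ such that
\begin{equation}\label{eq:contact}
 G_i(X_i)=p+q_i(X_i)-\E q_i(X_i)-\al_iX_i\quad\text{a.s.}
\end{equation}
In cases (B) and (C), moreover, $\al_i=0$ and
$q_i'(\operatorname{ess\,sup}X_i)\ge0$.
\end{lemma}

\begin{proof}
Fix $n$ and a real number $s$. We vary the laws of independent r.v.'s $Y_i$,
and put $X_i:=Y_i-\E Y_i$ and $x:=s-\sum\E Y_i$. Thus $p=\P(\sum Y_i>s)$.

In case (A), fix $h$, put $w:=hv$, and allow all laws on $[-h,h]$ with
nonpositive means. For a suitable $s$, the given system is of this form.

In cases (B) and (C), put $w:=w_0+\sum(\ka\,\E|X_i|^3+\theta\si_i^3)$ with a
fixed $w_0>0$, and allow all laws on a fixed interval $[-N,N]$. For suitable
$s$, $w_0$, and $N$, some allowed system has $p<\Psi$. Indeed, increase $w$
slightly in the given system, and replace each $X_i$ by $X_i\ii{|X_i|\le N}$
with $N$ large.

In all cases the set of allowed laws is convex and weakly compact, and $p$ is
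lower semicontinuous. As $v\to0$ we have $\eta\to\infty$, so that $\Psi$
extends continuously by $0$ to $v=0$. Therefore $p-\Psi$ attains a negative
minimum. Consider a minimizer; there $\Psi>0$.

Move the law of $Y_i$ along a segment toward another allowed law, say that of
$\E Y_i+U$. The initial derivatives of $x$, $v$, $w$, and $p$ are, respectively,
\begin{equation*}
 -\E U,\qquad \E U^2-\si_i^2,\qquad \E r_i(U)-\E r_i(X_i),\qquad
 \E G_i(U)-p .
\end{equation*}
So, $U=X_i$ minimizes $\E(G_i-q_i)(U)$ over all allowed $U$.

In case (A), the constraint on the mean can be satisfied strictly, and hence it
has a Lagrange multiplier $\al_i\ge0$. In the other cases put $\al_i:=0$. Then
$X_i$ is a.s.\ a point of minimum of $G_i(u)-q_i(u)+\al_iu$ on the allowed
interval. This gives \eqref{eq:contact}.

In cases (B) and (C), since $G_i$ is nondecreasing, a.s.\ we have
$q_i(u)\le q_i(X_i)$ for all allowed $u\le X_i$. This yields the last
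assertion.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:bounded} and \ref{th:third}]
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and
$1$ on $[1,\infty)$. Let $\chi_2(k):=\chi(2k/\vp-1)$.

\medskip
\emph{Step 1: large $z$.}\quad
Let $\chi_1(z):=\chi(z-z_0)$. We show that, if $z_0\ge3$ is large enough,
depending only on $\vp$, then every system satisfies
\begin{equation}\label{eq:step1}
 p\ge\Psi:=\chi_1(z)\chi_2(k)Q .
\end{equation}
The constants $c$ and $C$ in this step do not depend on $z_0$.

Suppose that \eqref{eq:step1} fails. Take a system given by
Lemma~\ref{lem:extr}, rescaled so that $h=1$. Then $z>z_0$ and $k>\vp/2$, and
Lemma~\ref{lem:Q}(I) applies. At the point in question,
\begin{gather*}
 \mathrm dk=-\mathrm dx+(3-\tau)\dd v-(2-\tau)\dd w,\qquad
 \mathrm d\la=3\dd v-2\dd w,\\
 \sqrt\la\dd z=\mathrm dx-\tfrac\tau2\dd v .
\end{gather*}
Hence
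\begin{equation*}
 q_i(u)=\be_1u+\be_2u^2-\be_3r_i(u)-\zeta\,(u+\tau u^2/2),
\end{equation*}
where $\zeta:=\chi_1'\chi_2Q/\sqrt\la$, $\be_2:=\chi_1(\chi_2Q)_v$, and
\begin{equation*}
 \be_1:=\chi_1\,(\chi_2'Q-\chi_2Q_x),\qquad
 \be_3:=\chi_1\,\big((2-\tau)\chi_2'Q-\chi_2Q_w\big).
\end{equation*}
The product $\chi_2Q$ is a function of $(k,\la)$. By \eqref{eq:Q}, its
derivative in $\la$ is $-\chi_2\psi/\la$. The formulas for $\mathrm dk$ and
$\mathrm d\la$ therefore imply
\begin{equation}\label{eq:rel}
 \be_1-\be_2+\be_3=\chi_1\chi_2\psi/\la,\qquad 2\be_2=3\be_3+\tau\be_1 .
\end{equation}
If $\chi_2'(k)\ne0$, then $k<1$ and so $\tau>\frac12$. By
Lemma~\ref{lem:Q}(I), all the $\be_j$'s are positive, and
\begin{equation}\label{eq:mult}
 \tau^3\Psi+\tau^2\be_1+\tau\be_2\le C\be_3,\qquad
 \be_3\le CM^3\tau^2\psi/\la,\qquad 0\le\zeta\le C\psi/\la .
\end{equation}

We claim that
\begin{equation}\label{eq:H}
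 |X_i|\le H:=C/\tau\quad\text{for all }i,\text{ with some }C\ge2 .
\end{equation}
In case (A) this is clear. In the other cases, let $[-A,B]$ be the convex hull
of the support of $X_i$.

Suppose first that $A\le8B$. Then
$\E X_i|X_i|\le B\,\E(X_i)_+\le B^2A/(A+B)\le\frac89B^2$, whence
$r_i'(B)\ge B^2/3$. So, the inequality $q_i'(B)\ge0$ gives
$\be_3B^2/3\le\be_1+2\be_2B$. By \eqref{eq:mult}, $B\le C/\tau$.

Suppose now that $A>8B$; we may assume that $A\ge3/\tau$. Then
$\si_i^2\le AB\le A^2/8$, and so
\begin{equation*}
 r_i(-A)-\E r_i(X_i)\ge A^3-4A\si_i^2\ge A^3/2,\qquad
 -A+\tau(A^2-\si_i^2)/2\ge0 .
\end{equation*}
Since $G_i\ge0$, \eqref{eq:contact} gives
\begin{equation*}
 0\le p+q_i(-A)-\E q_i(X_i)\le\Psi+\be_2A^2-\be_3A^3/2 .
\end{equation*}
By \eqref{eq:mult}, $A\le C/\tau$. This proves \eqref{eq:H}.

By \eqref{eq:contact}, \eqref{eq:mult}, and \eqref{eq:H},
Lemma~\ref{lem:tilt} applies with $K=CM^3\psi/\la$. Put
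$D:=(\tau D_1+\tau^2D_2)/\la$. By \eqref{eq:H}, $D\le C$.

Next we bound $m$. Recall that $\sum\E X_i^3=D_1-\la\ge-\la$. So, the term with
$\zeta$ makes a nonpositive contribution to $\sum\E X_iq_i(X_i)$. By
\eqref{eq:contact} and \eqref{eq:rel},
\begin{equation}\label{eq:m}
 m\le\sum\E X_iq_i(X_i)
 \le\psi+\be_2D_1+\be_3\Big(-\la-\sum\E X_ir_i(X_i)\Big).
\end{equation}
In case (A) the expression in the large parentheses equals $-D_1<0$. In the
other cases,
\begin{equation*}
 -\E X_ir_i(X_i)\le\E X_i^4+3\ka\si_i^4
 +\tfrac32H\big((\ka-1)\E|X_i|^3+\theta\si_i^3\big).
\end{equation*}
Here $\sum\E X_i^4=\la+D_2-2D_1$, and
\begin{equation*}
 \sum\big((\ka-1)\E|X_i|^3+\theta\si_i^3\big)\le\la-\sum\E|X_i|^3\le D_1 .
\end{equation*}
In view of \eqref{eq:D0}, the expression in the large parentheses in
\eqref{eq:m} is thus at most $D_2+CHD_1$. In all cases, \eqref{eq:mult} now
yields $m\le\psi(1+CM^3D)$.

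By Lemma~\ref{lem:exp}(II), for $t\ge0$
\begin{equation*}
 \frac{m+KV(t)}\psi\le1+DW(t)+\frac{CM^3}{z^2}\,\de(t),
 \quad\text{where}\quad W(t):=CM^3(1+t/\tau)^4 .
\end{equation*}
Since $M\le C\ln z$, the coefficient of $\de(t)$ is at most $\frac12$ if $z_0$
is large. Then the right-hand side is at most $(1+DW(t))e^{\de(t)/2}$.
Subtracting $\P(T>0)=1-Q$, we obtain from \eqref{eq:up} that
\begin{equation*}
 Q-p\le\E\big[(1+DW(T))e^{-\de(T)/2}-1\big]\ii{T>0}.
\end{equation*}
By Lemma~\ref{lem:exp}(I), $\de\ge0$ on $[0,\infty)$, and
$\de(t)/2\ge y:=cz^2D$ for $t\ge\tau/2$. Split the expectation at $T=\tau/2$
and use \eqref{eq:T}. This gives
\begin{equation*}
 Q-p\le CM^3D/z^2+CM^7De^{-y}-\tfrac12(1-e^{-y}).
\end{equation*}
Now $D\le C(1-e^{-y})$, because $D\le C$. Also, $De^{-y}\le C(1-e^{-y})/z^2$,
because $ye^{-y}\le1-e^{-y}$. Therefore
\begin{equation*}
 Q-p\le(1-e^{-y})\big(CM^7/z^2-\tfrac12\big)\le0
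\end{equation*}
if $z_0$ is large. This contradicts $p<\Psi\le Q$ and proves \eqref{eq:step1}.

\medskip
\emph{Step 2: bounded $z$.}\quad
By the Berry--Esseen inequality, every system satisfies
$p\ge\bPhi(z)-C\eta$. The same inequality for the Poisson law gives
$Q\le\P(\Pi_\la<k+1)\le\bPhi(z)+C\eta$. So, $p\ge Q-C_1\eta$ for some constant
$C_1>0$.

Suppose that \eqref{eq:main} fails, under the hypotheses of one of the
theorems, for a sequence $h_j\to0$. For each $j$, apply Lemma~\ref{lem:extr} to
\begin{equation*}
 \Psi:=\Big(\chi_2(k)Q-C_1\eta\big[\rho(z)+\chi(\eta/h_j-1)\big]\Big)_+,
 \qquad \rho(z):=1-\chi\big(\tfrac2\vp(z-x_*)-1\big).
\end{equation*}
This is possible because $\Psi=Q$ for the $j$th counterexample.

For the resulting system, the inequalities $Q-C_1\eta\le p<\Psi$ force the
expression in square brackets to be less than $1$. Hence $z>x_*+\vp/2$ and
$\eta<2h_j$. Also, $z<z_0+1$ by \eqref{eq:step1}. Rescale so that $v=1$. Then
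$h\to0$ and $k\to\infty$. Passing to a subsequence, we may assume that $x$
converges to a limit greater than $x_*$.

The term subtracted in $\Psi$ has derivatives $O(h)$ in $x$ and $v$. Its
derivative in $w$ is nonnegative and bounded. So, by \eqref{eq:limits},
\begin{equation}\label{eq:q2}
 q_i(u)=\big(\varphi(x)+o(1)\big)u+\big(\tfrac x2\varphi(x)+o(1)\big)u^2
 -\be\,r_i(u),
\end{equation}
where $\frac16(x^2+2)\varphi(x)+o(1)\le\be\le C$.

We claim that $H:=\max(h,\max_i\operatorname{ess\,sup}|X_i|)\to0$. This is
clear in case (A). In the other cases $\E|X_i|^3\le h$. So, uniformly in $i$
and $u$,
\begin{gather*}
 r_i(u)=\ka|u|^3+o(1)(|u|+u^2),\qquad \E q_i(X_i)=o(1),\\
 G_i(u)=\bPhi(x-u)+o(1).
\end{gather*}
By \eqref{eq:contact} and $G_i\ge0$, the numbers $H$ stay bounded. If they do
not tend to $0$, pass to the limit in \eqref{eq:contact} along a subsequence.
For the limiting $x$, this gives some $u\ne0$ with $\Delta(u)\le0$, where
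\begin{equation*}
 \Delta(u):=\bPhi(x-u)-\bPhi(x)
 -\varphi(x)\big(u+\tfrac x2u^2-\tfrac{x^2+2}6|u|^3\big).
\end{equation*}
However, $\Delta(0)=\Delta'(0)=\Delta''(0)=0$. For $u>0$,
\begin{equation*}
 \Delta'(u)/\varphi(x)=e^{xu-u^2/2}-1-xu+\tfrac12(x^2+2)u^2>0 .
\end{equation*}
For $u<0$,
\begin{equation*}
 \Delta'''(u)=\big((x-u)^2-1\big)\varphi(x-u)-(x^2+2)\varphi(x)<0,
\end{equation*}
because $(s^2+2)\varphi(s)$ decreases in $s>0$. Thus $\Delta(u)>0$ for all
$u\ne0$, and the claim follows.

By \eqref{eq:contact} and \eqref{eq:q2}, Lemma~\ref{lem:tilt} now applies with
$K=\varphi(x)+o(1)$. By the central limit theorem and uniform integrability,
$m=\varphi(x)+o(1)$ as well. This time put $D:=D_1+D_2$, so that $0<D\to0$, and
let
\begin{equation*}
 f(t):=\tfrac16D_1t^3+\tfrac1{24}D_2t^4-D_0t .
\end{equation*}
We use two elementary inequalities, with $y=KV(T)/m$:
\begin{align*}
 e^{-\de}(1+y)&\le1-\de+y+\de^2&&\text{for }\de,y\ge0,\\
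 e^{-\de}(1+y)_+&\ge1-\de+y-|\de y|&&\text{for all real }\de,y .
\end{align*}
By Lemmas~\ref{lem:exp}(III) and \ref{lem:Q}(II), inequalities \eqref{eq:up}
and \eqref{eq:down} then give
\begin{align*}
 \frac{1-p}{1-Q}&\le\frac m\psi\Big(1-\E\big(f(T)\,|\,T>0\big)+o(D)\Big),\\
 \frac pQ&\ge\frac m\psi\Big(1-\E\big(f(T)\,|\,T<0\big)+o(D)\Big).
\end{align*}
The first conditional expectation minus the second equals
$\langle f\rangle/(Q(1-Q))$. By Lemma~\ref{lem:Q}(II) and \eqref{eq:D0},
\begin{equation*}
 \langle f\rangle\ge\varphi(x)\Big(\frac{x^2-x_*^2}6\,D_1
 +\frac{x^3+5x}{24}\,D_2\Big)+o(D),
\end{equation*}
which is eventually at least $cD$. Hence eventually $p/Q>(1-p)/(1-Q)$, that is,
$p>Q$. This contradicts $p<\Psi\le Q$. So, \eqref{eq:main} is proved in all
three cases.

\medskip
\emph{Step 3: exactness.}\quad
Return to the notation of Section~\ref{results}, and let $k$ be a positive
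integer. Take $n$ independent copies of $X_{h,b}$ with $b:=1/(nh)$, where $n$
is so large that $b\le h$. Then $\E S^2=1$ and $S=1/h-(h+b)N$, where $N$ is
binomial with parameters $n$ and $b/(h+b)$. Since $x=1/h-kh$,
\begin{equation}\label{eq:example}
 \P(S>x)\le\P(N<k)\to\P(\Pi_\la<k)=Q(x,h)\quad\text{as }n\to\infty .
\end{equation}
This completes the proof of both theorems.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:asymp}]
(I)\quad Take $v=1$, so that $w=h$. By Lemma~\ref{lem:Q}(II),
$Q(x,0+)=\bPhi(x)$. Now integrate the relation for $Q_w$ in \eqref{eq:limits}.

(II)\quad Again with $v=1$, we have
$Q=(\psi/x)\int_0^\infty e^{-s-F(h,-s/x)}\dd s\sim\psi/x$, by dominated
convergence. Here $\psi=h\la^ke^{-\la}/\Gamma(k)$. It remains to apply
Stirling's formula.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
Write $Y$ as a sum of $n$ independent identically distributed r.v.'s. As
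$n\to\infty$, we have $L_0\to0$ and $L\to\int|u|^3\,\nu(\mathrm du)$. For the
latter relation see \cite[Lemma~3.1]{ar}; by Minkowski's inequality, a Gaussian
component does not affect it. Apply Theorem~\ref{th:third}(I) with $\vp/2$ in
place of $\vp$ and with $h'$ slightly greater than $h$. Then let
$h'\downarrow h$. The case of equality is Proposition~\ref{prop:Q}(I).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
(I)\quad For the sums in \eqref{eq:example}, $L+L_0\to h$. So,
$p_2(x,h')\le Q(x,h)$ for all $h'>h$. On the other hand,
$p_2(x,h')\ge Q(x,h')$ for $h'$ close to $h$, by Theorem~\ref{th:third}(I).

(II)\quad The lower bound is \eqref{eq:main}. For the upper bound, note that
$-\partial k/\partial h=(2-xh)/h^3$. So, there is some $h'\in[h-h^3,h)$ for
which $k$ is an integer. By \eqref{eq:example} with $h'$ in place of $h$, we
have $p_j(x,h)\le Q(x,h')$. After rescaling, \eqref{eq:Qw} with
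$\tau\le\frac12$ says that $-\partial\ln Q(x,h)/\partial h\le Cx^3$. Hence
$Q(x,h')\le Q(x,h)e^{C(xh)^3}$.

(III)\quad Take $n$ independent copies of $X_{a,b}$, with $nab=1$ and $b/a$
fixed. Let $n\to\infty$, and let $x$ run through atoms of $S$ converging to any
prescribed positive number. By Esseen's expansion for lattice distributions
\cite{esseen},
\begin{align*}
 \P(S>x)&=\bPhi(x)-\varphi(x)\Big(\frac{a+b}2+\frac{(a-b)(x^2-1)}6\Big)+o(a)\\
 &=\bPhi(x)-\tfrac16\varphi(x)\big(a(x^2+2)+b(4-x^2)\big)+o(a).
\end{align*}
Compare this with Proposition~\ref{prop:asymp}(I).

If $b=(\sqrt2-1)a$ and $h:=a$, then $|X_i|\le h$ and $\ka_*L=h$. In this case
\eqref{eq:main} eventually fails if $\lim x<2$.

If $h:=L+L_0$, then $h/b\to1$ as $b/a\to\infty$. Also, $4-x^2>x^2+2$ for
$0<x<1$. So, if $\lim x<1$ and $b/a$ is large, then again \eqref{eq:main}
eventually fails.

(IV)\quad In the example with $b=(\sqrt2-1)a$ we have $S\le nb=1/a$ and
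$a=\ka_*L$. Let $0<\ka<\ka_*$, $h:=\ka L$, and $x:=1/a$. For large $n$ we have
$2+\vp\le x\le1/h-\vp h$, and yet $\P(S>x)=0<Q(x,h)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{arkh}
\textsc{Arkhangel'skii, A.~N.}
Lower bounds for probabilities of large deviations for sums of independent
random variables.
\emph{Theory Probab. Appl. 34} (1989), 565--575.

\bibitem{ar}
\textsc{Asmussen, S., and Rosi\'nski, J.}
Approximations of small jumps of L\'evy processes with a view towards
simulation.
\emph{J. Appl. Probab. 38} (2001), 482--493.

\bibitem{bennett}
\textsc{Bennett, G.}
Probability inequalities for the sum of independent random variables.
\emph{J. Amer. Statist. Assoc. 57} (1962), 33--45.

\bibitem{bentkus}
\textsc{Bentkus, V.}
On Hoeffding's inequalities.
\emph{Ann. Probab. 32} (2004), 1650--1673.

\bibitem{chist}
\textsc{Chistyakov, G.~P.}
On a problem of A.~N.~Kolmogorov.
\emph{J. Math. Sci. 68} (1994), 604--625.

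\bibitem{esseen}
\textsc{Esseen, C.-G.}
Fourier analysis of distribution functions.
\emph{Acta Math. 77} (1945), 1--125.

\bibitem{fgl}
\textsc{Fan, X., Grama, I., and Liu, Q.}
Sharp large deviation probabilities for sums of independent bounded random
variables. arXiv:1206.2501.

\bibitem{feller}
\textsc{Feller, W.}
Generalization of a probability limit theorem of Cram\'er.
\emph{Trans. Amer. Math. Soc. 54} (1943), 361--372.

\bibitem{feige}
\textsc{Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P., and Zhou, Z.}
Sharp small-deviation inequalities for sums of independent nonnegative random
variables. arXiv:2607.23980.

\bibitem{hc}
\textsc{He, H., and Cheng, G.}
The Berry--Esseen constant conjecture is eventually true. arXiv:2609.06358.

\bibitem{hoeff}
\textsc{Hoeffding, W.}
The extrema of the expected value of a function of independent random
variables.
\emph{Ann. Math. Statist. 26} (1955), 268--275.

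\bibitem{kolm}
\textsc{Kolmogorov, A.~N.}
\"Uber das Gesetz des iterierten Logarithmus.
\emph{Math. Ann. 101} (1929), 126--135.

\bibitem{ms}
\textsc{Mattner, L., and Shevtsova, I.}
An optimal Berry--Esseen type theorem for integrals of smooth functions.
\emph{ALEA Lat. Am. J. Probab. Math. Stat. 16} (2019), 487--530.

\bibitem{nagaev}
\textsc{Nagaev, S.~V.}
Lower bounds on large deviation probabilities for sums of independent random
variables.
\emph{Theory Probab. Appl. 46} (2002), 79--102.

\bibitem{disintegr}
\textsc{Pinelis, I.}
Optimal two-value zero-mean disintegration of zero-mean random variables.
\emph{Electron. J. Probab. 14} (2009), 663--727.

\bibitem{pin-win}
\textsc{Pinelis, I.}
Exact lower bounds on the exponential moments of Winsorized and truncated
random variables. arXiv:1001.2901.

\bibitem{shev}
\textsc{Shevtsova, I.}
Lower bounds for the constants in non-uniform estimates of the rate of
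convergence in the CLT. arXiv:2001.01123.

\bibitem{zz}
\textsc{Zhang, A.~R., and Zhou, Y.}
On the non-asymptotic and sharp lower tail bounds of random variables.
arXiv:1810.09006.

\bibitem{zs}
\textsc{Zubkov, A.~M., and Serov, A.~A.}
A complete proof of universal inequalities for the distribution function of the
binomial law.
\emph{Theory Probab. Appl. 57} (2013), 539--544.

\end{thebibliography}

\end{document}
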